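# Dirichlet Process Mixtures for Markov Processes: Sup-$L_1$ Consistency with Non-compact Center Measures, and a Counterexample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimated transition density should predict well from every state, including states that the observed path has not visited. Tang (2003) proved posterior consistency in this sense, that is, in the sup-$L_1$ distance, for Dirichlet mixtures of first-order logistic autoregressions. His theorem requires a compactly supported center measure whose slopes are bounded away from zero. We replace both requirements by an explicit condition comparing the tails of the center measure with its mass near the true mixing measure. The latter is assumed to have compact support and no mass at slope zero. In particular, one prior of full support is consistent at all the true densities covered by Tang's theorem, whatever their supports.

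When the truth is a finite mixture, moment conditions and polynomial mass near its atoms suffice, and the posterior contracts at a polynomial rate. This covers the normal, log-normal and inverse-gamma prior used in Tang's computations. We also show that the restriction on slopes cannot simply be deleted. For that same prior, and for the uniform center measure on a box that reaches slope zero and contains amplitudes of both signs, we construct a true density in the Kullback-Leibler support at which the posterior is almost surely inconsistent.

KEY WORDS: analytic continuation, Dirichlet mixture, Harnack inequality, Markov process, posterior consistency, posterior inconsistency, sup-$L_1$ distance.

# Chapter 1. Introduction

## 1.1 Overview

A Markov process with Gaussian tails visits, in $n$ steps, only states of order at most $\sqrt{\log n}$. Consistency in the sup-$L_1$ distance therefore asks the posterior to extrapolate. Tang (2003, Theorem 4.6.1) obtained it from compactness. He assumed that the center measure of the Dirichlet process is carried by a bounded box whose range of slopes excludes zero, and deduced consistency at every mixing measure in the weak support of the prior.

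His Counterexample 4.6.1 shows that the class of transition densities loses compactness when slopes approach zero. It does not decide what happens to the posterior. Moreover, the prior used in his numerical work is unbounded in every coordinate and allows arbitrarily small slopes.

This paper gives three results for first-order processes.

1. For compactly supported true mixing measures with no mass at slope zero, a tail condition on the center measure replaces compactness (Theorem 3.1.1). Tang's theorem is the case in which the tails vanish.
2. For finite mixtures, moment conditions and polynomial mass near the atoms give a polynomial rate (Theorem 3.1.2).
3. Under moment conditions, a center measure with enough mass near slope zero, on a box containing amplitudes of both signs, is inconsistent at some density in its Kullback-Leibler support (Theorem 3.1.3).

Thus the prior of Tang's numerical work is consistent at every finite mixture, but not at every compactly supported countable mixture.

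## 1.2 The Bayesian Model

Let $g(t)=1/(1+e^{-t})$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $\theta=(v,\beta,\gamma,u,\sigma)\in\Theta=\mathbb R^4\times(0,\infty)$ put
$$
m_\theta(x)=v+\beta g(\gamma(x-u)),\qquad \psi_\theta(y|x)=\phi_\sigma(y-m_\theta(x)),\qquad f_P=\int\psi_\theta\,dP(\theta).
$$
We call $\beta$ the amplitude and $\gamma$ the slope, and we say that $\theta$ is *constant* if $\beta\gamma=0$.

Given $P$, the process $X_0,X_1,\ldots$ has transition density $f_P$ and law $\Pr_P$. The distribution of $X_0$ is arbitrary but free of $P$. The prior $\Pi$ is the Dirichlet process $D_{\alpha G_0}$. If the truth is $f_0=f_{P_0}$, the posterior can be written as
$$
\Pi_n(A)=\frac1{I_n}\int_A R_n\,d\Pi,\qquad R_n(P)=\prod_{i=1}^n\frac{f_P(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},\qquad I_n=\int R_n\,d\Pi .
$$
Write $\|\cdot\|$ for the $L_1$ or total variation norm, and set
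$$
d(f,f')=\sup_{x\in\mathbb R}\|f(\cdot|x)-f'(\cdot|x)\|.
$$
The posterior is *strongly consistent* at $f_0$ if $\Pi_n\{d(f_P,f_0)>\varepsilon\}\to0$ almost surely for every $\varepsilon>0$.

A *box* is a product of five compact non-degenerate intervals contained in $\Theta$. The open Euclidean ball is $B(\theta,\varepsilon)$, and $Z$ is a standard normal variable. The positive constants $c,C$ may change from line to line.

## 1.3 Outline

Chapter 2 discusses earlier work. Chapter 3 states and proves the results. The Appendix collects the classical facts and elementary complex estimates that the proofs use.

# Chapter 2. Literature Review

Schwartz (1965) derived posterior consistency from prior mass and tests. Tang (2003) adapted her argument to Markov processes. This work was continued by Ghosal and Tang (2006) and Tang and Ghosal (2007), who obtained better conditions for weaker topologies. Antoniano-Villalobos and Walker (2015) proposed other neighborhoods of transition densities.

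Ghosal and van der Vaart (2007) and Xing (2008) gave rates for Markov chains in Hellinger distances integrated over the state. Such distances do not control remote states. For a different, stationary mixture model, Chae and Walker (2019) proved consistency in a Wasserstein distance, which dominates the sup-$L_1$ distance when the mixing measures are compactly supported. For the present model we know of no published sup-$L_1$ theorem without compactness, and of no example of inconsistency.

Several of our tools come from earlier work.

- Discretizing a mixing measure by matching moments follows Ghosal and van der Vaart (2001).
- For the use of negative moments of the likelihood ratio in almost sure statements, compare Xing (2008).
- Quantitative analytic continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020).
- Rousseau and Mengersen (2011) excluded redundant mixture components by comparing their prior mass with a polynomial lower bound on $I_n$. Ascolani (2026) did so for Dirichlet location mixtures of independent observations. Section 3.5 follows this strategy in a model whose mixing measure is not identifiable.
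- The use of Hilbert's basis theorem for moments of mixtures is due to Belkin and Sinha (2010).

The classical examples of posterior inconsistency are those of Freedman (1963) and Diaconis and Freedman (1986). In our example the posterior prefers a single slowly varying component to a complicated mixture that imitates it on the observed states. The imitation is obtained from a Harnack-type inequality for the logistic kernel.

# Chapter 3. Posterior Consistency without Compactness

## 3.1 Main Results

The first result uses the following measure of the prior mass near the truth.

**Definition 3.1.1.** Suppose that $\operatorname{supp}P_0\subset\operatorname{supp}G_0$. For an integer $N\ge3$, let $\ell(N)$ be the least integer $\ell\ge N$ such that
$$
P_0\{\theta:G_0(B(\theta,e^{-N}))<e^{-\ell}\}\le e^{-N}.
$$

This number is always finite. Fix exponents
$$
p\ge\tfrac12,\qquad q>0,\qquad r>0,\qquad p+2q+2r<\tfrac32, \tag{3.1.1}
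$$
and define
$$
\Theta_N=\Big\{\theta:\ |\gamma|\ge N^{-p},\ \ |u|\le\frac{\sqrt N}{\log N},\ \ \sigma\ge N^{-q},\ \ \max(|v|,|\beta|,|\gamma|,\sigma)\le e^{N^r}\Big\}.
$$

**Theorem 3.1.1.** *Let $P_0$ have compact support contained in $\operatorname{supp}G_0$, and let $P_0(\gamma=0)=0$. Suppose that, for some exponents satisfying (3.1.1) and all large $N$,*
$$
G_0(\Theta_N^c)\le\exp\{-N^2(\log N)^2\ell(N)\}. \tag{3.1.2}
$$
*Then the posterior is strongly consistent at $f_{P_0}$.*

Under Tang's hypotheses the left side of (3.1.2) is zero for large $N$, so his theorem is included.

Let $\mathcal P$ be the class of compactly supported $P_0$ with $\int e^{1/|\gamma|}dP_0<\infty$. It contains every measure with compact support in $\{\gamma\neq0\}$, and it also permits slopes that accumulate at zero.

**Corollary 3.1.1.** *(a) Let $G_0$ have a density that is positive and continuous on $\{\gamma\ne0\}$. Suppose that, for all large $s$,*
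$$
G_0(|\gamma|<1/s)\le e^{-s^{a_1}},\qquad G_0(|u|>s)\le e^{-s^{a_2}},\qquad G_0(\sigma<1/s)\le e^{-s^{a_3}},
$$
$$
G_0\{\max(|v|,|\beta|,|\gamma|,\sigma)>s\}\le e^{-s^{a_4}},
$$
*where $a_1>2$, $a_2>6$, $a_3>6$, $a_4>0$ and $2/a_1+4/a_3<1$. Then the posterior is strongly consistent at $f_{P_0}$ for every $P_0$ with compact support in $\{\gamma\ne0\}$.*

*(b) Let $G_0$ have density proportional to*
$$
\exp\{-v^2-\beta^2-\gamma^2-\sigma^2-\gamma^{-8}-u^{22}-\sigma^{-210}\}
$$
*on $\Theta$, or on any box. Then the posterior is strongly consistent at $f_{P_0}$ for every $P_0\in\mathcal P$ supported in $\operatorname{supp}G_0$.*

For finite mixtures we use two moment conditions.

**(M1)** Under $G_0$, the variables $|v|,|\beta|,|\gamma|$ have moments of all orders.

**(M2)** Under $G_0$, the variables $1/|\gamma|$ and $e^{|\gamma u|}$ have moments of all orders.

**Theorem 3.1.2.** *Assume (M1). Let $P_0$ be finitely supported, with $G_0(B(\theta,\varepsilon))\ge\varepsilon^C$ for each atom $\theta$ and all small $\varepsilon$. If some atom is constant, assume also (M2). Then there is $c>0$, depending on $P_0$ and the prior, such that*
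$$
\Pi_n\{d(f_P,f_0)>n^{-c}\}\to0\quad\text{a.s.}
$$

The last result shows that some control of small slopes is needed for infinite mixtures.

**Theorem 3.1.3.** *Assume (M1). Let $\mathcal K$ be a box whose $\gamma$-side is $[0,\bar\gamma]$ and whose $\beta$-side contains $0$ in its interior.*

*(a) Suppose that $G_0(d\theta)\ge c\exp(-\gamma^{-1/18})\,d\theta$ on $\mathcal K$. Then there are a discrete $P_0$ carried by $\mathcal K\cap\{\gamma>0\}$, a number $\varepsilon_0>0$ and integers $n_j\uparrow\infty$ such that*
$$
\Pi_{n_j}\{d(f_P,f_0)>\varepsilon_0\}\to1\quad\text{a.s.}
$$
*Nevertheless, every Kullback-Leibler neighborhood and every sup-$L_1$ neighborhood of $f_0$ has positive prior probability.*

*(b) If $G_0(d\theta)\ge c\gamma^C\,d\theta$ on $\mathcal K$, then $P_0$ can be chosen in $\mathcal P$.*

Here the Kullback-Leibler divergence is averaged over the invariant law of $f_0$, as in Tang (2003).

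On a box $\mathcal K$ of this kind, the center measure of Corollary 3.1.1(b) is consistent at every member of $\mathcal P$ supported in $\mathcal K$. The uniform center measure is not.

In the prior (3.3.1) of Tang (2003), with one lag, the variables $v,\beta,\gamma u,\log\gamma$ are normal, $\sigma^{-2}$ is gamma, and all are independent. This prior satisfies (M1), (M2) and the hypothesis of Theorem 3.1.3(a). Since $g(-t)=1-g(t)$, every finite mixture can be written with positive slopes. Hence Theorem 3.1.2 applies to all finite mixtures under this prior.

We do not claim that the exponents are optimal. The slopes of our counterexample accumulate at zero, so it does not show that $a_1>2$ is necessary in Corollary 3.1.1(a).

## 3.2 General Tools for Posterior Consistency

In this section and the next, $P_0$ is supported in a fixed compact set $\mathcal K_0$, and $\mathcal K_1$ is a box containing $\mathcal K_0$ in its interior. Constants depend on $P_0$ only through these sets, so $P_0$ may vary with $n$. Uniformly in $x$,
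$$
ce^{-Cy^2}\le f_0(y|x)\le Ce^{-cy^2}. \tag{3.2.1}
$$
The lower bound also holds for $f_P$ whenever $P(\mathcal K_1)\ge1/2$.

**Lemma 3.2.1.** *For a measurable set $A$, an event $E$ determined by $X_0,\ldots,X_n$, and $b>0$,*
$$
\mathrm E_{P_0}\Pi_n(A)\le\Pr\nolimits_{P_0}(I_n<e^{-b})+\Pr\nolimits_{P_0}(E^c)+e^b\int_A\Pr\nolimits_P(E)\,d\Pi(P).
$$

*Proof.* On $E\cap\{I_n\ge e^{-b}\}$ we have $\Pi_n(A)\le e^b\int_AR_n\,d\Pi$. Now use $\mathrm E_{P_0}[1_ER_n(P)]=\Pr_P(E)$. □

Our tests are based on conditional moments. Let $\mu_k(m,s)=\mathrm E(m+\sqrt sZ)^k$, which is a polynomial in $(m,s)$. Put $z_\theta(x)=(m_\theta(x),\sigma^2)$. For a Borel set $S\subset\Theta$ on which $v,\beta,\sigma$ are bounded, define
$$
\Delta_k(P,x)=\int_S\mu_k(z_\theta(x))\,dP(\theta)-\int\mu_k(z_\theta(x))\,dP_0(\theta).
$$

**Lemma 3.2.2.** *There is $c_0>0$ with the following property. Let $N,M$ and the integer $K\ge1$ depend on $n$, with*
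$$
N\to\infty,\qquad N\le4\log n+1,\qquad M\ge N,\qquad K\log M=o(N).
$$
*Let $S\subset\{\max(|v|,|\beta|,|\gamma|,\sigma)\le M\}$. Let $A_n$ consist of those $P$ with $P(S^c)\le e^{-N/10}$ for which*
$$
\max_{0\le k\le K}\ \sup_{|x|\le c_0\sqrt N}|\Delta_k(P,x)|>e^{-N/100}.
$$
*Then for large $n$ there are events $E_n$, determined by $X_0,\ldots,X_n$, such that*
$$
\Pr\nolimits_{P_0}(E_n^c)\le n^{-2},\qquad \sup_{P\in A_n}\Pr\nolimits_P(E_n)\le\exp(-ne^{-N/10}).
$$

*Proof.* Put $\varepsilon=e^{-N/100}$. Cover $[-c_0\sqrt N,c_0\sqrt N]$ by consecutive intervals $I$ of length $\varepsilon^2$. If $c_0$ is small, (3.2.1) gives $\int_If_0(y|x)dy\ge4\varepsilon^3$ for all $x$ and $I$, once $n$ is large.

Let $T_k(y)$ be the $k$th power of $y$ clipped to $[-M(N+2),M(N+2)]$. Uniformly in $k\le K$ we have $|T_k|\le e^{o(N)}$. For $\theta\in S\cup\mathcal K_0$ we have $|m_\theta(x)+\sigma Z|\le M(2+|Z|)$. By Cauchy-Schwarz, clipping therefore changes the $k$th moment of $\psi_\theta(\cdot|x)$ by at most $e^{-N}$. Also, $\mu_k(z_\theta(x))$ is Lipschitz in $x$ with constant $e^{o(N)}$. Hence, for $P\in A_n$ and $x,x'\in I$,
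$$
\Big|\int T_k(y)(f_P-f_0)(y|x')\,dy-\Delta_k(P,x)\Big|\le e^{o(N)}(e^{-N/10}+\varepsilon^2)\le\varepsilon/2. \tag{3.2.2}
$$

Define
$$
n_I=\sum_{i=1}^n1_I(X_{i-1}),\qquad Y_{I,k}=\sum_{i=1}^n1_I(X_{i-1})\Big\{T_k(X_i)-\int T_k(y)f_0(y|X_{i-1})dy\Big\}.
$$
Let $E_n$ be the event that $n_I\ge n\varepsilon^3$ and $|Y_{I,k}|\le n\varepsilon^4/4$ for all $I$ and $k\le K$.

Under $P_0$, the conditional probabilities of a visit to $I$ sum to at least $4(n-1)\varepsilon^3$, and $Y_{I,k}$ is a martingale sum. By Azuma's inequality, each requirement fails with probability at most
$$
2\exp\{-n\varepsilon^8e^{-o(N)}\}\le\exp(-ne^{-N/10})\le\exp(-cn^{3/5}).
$$
There are at most $e^N\le Cn^4$ requirements. This proves the first assertion.

For $P\in A_n$, (3.2.2) provides $I$ and $k$ for which the difference of conditional means has constant sign and modulus at least $\varepsilon/2$ on $I$. On $E_n$, the sum $Y_{I,k}$ then differs from its compensator under $P$ by at least $n\varepsilon^4/4$. Azuma's inequality under $P$ proves the second assertion. □

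## 3.3 Prior Mass near $f_0$

This section bounds $I_n$ from below. For real $N\ge1$ put
$$
U_N=\Big\{P:\ P(\mathcal K_1)\ge\tfrac12,\ \ \sup_{|x|\le N}\|f_P(\cdot|x)-f_0(\cdot|x)\|\le e^{-N/2}\Big\}.
$$

**Lemma 3.3.1.** *For $n\ge2$, with $\Pr_{P_0}$-probability at least $1-n^{-2}$,*
$$
I_n\ge\Pi(U_N)\exp\{-C(ne^{-N/4}+\log n)\}.
$$
*Moreover, the Kullback-Leibler divergence from $f_0$ to $f_P$ is at most $Ce^{-N/4}$ on $U_N$.*

*Proof.* Let $P\in U_N$ and $\rho=f_0/f_P$. By (3.2.1) there are $s\in(0,1)$ and $C_1\geq1$ with $\int\rho^{2s}f_0\,dy\le C_1^2$ for every $x$. When $\rho\ge1$ we have $\rho^s-1\le\rho^s(1-1/\rho)$. Cauchy-Schwarz now gives
$$
\int\rho^sf_0\,dy\le1+\int\rho^s(f_0-f_P)_+\,dy\le1+C_1e^{-N/4}\qquad(|x|\le N).
$$
For every $x$ it also gives
$$
\int\rho^sf_0\,dy\le C_1,\qquad\int_{|y|>N}\rho^sf_0\,dy\le Ce^{-N/4}.
$$
The claim about divergence follows from Jensen's inequality and the Gaussian tails of the invariant law.

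With $V(x)=1+C_11\{|x|>N\}$, these bounds imply
$$
\int\rho^s(y|x)V(y)f_0(y|x)\,dy\le(1+Ce^{-N/4})V(x).
$$
Iteration gives $\mathrm E_{P_0}R_n(P)^{-s}\le(1+C_1)\exp(Cne^{-N/4})$. If $\Pi(U_N)>0$, Jensen's inequality gives the same bound for $\mathrm E_{P_0}(I_n/\Pi(U_N))^{-s}$. Markov's inequality completes the proof. □

**Lemma 3.3.2.** *The following hold for large $N$.*

*(i) If $P_0$ is supported on $J\le e^N$ points, each satisfying $G_0(B(\theta,e^{-N}))\ge e^{-\ell}$ with $\ell\ge N$, then $\Pi(U_N)\ge e^{-CJ\ell}$.*

*(ii) If $\operatorname{supp}P_0\subset\operatorname{supp}G_0$ and $N$ is an integer, then $\Pi(U_N)\ge\exp\{-CN^2(\log N)\ell(N)\}$.*

*Proof.* (i) Write $P_0=\sum_{j\le J}p_j\delta_{\theta_j}$ with $p_j>0$. In the stick-breaking construction of $P$, require for each $j\le J$ that the $j$th atom lie in $B(\theta_j,e^{-N})$, and that the $j$th beta variable lie within $e^{-3N}$ of $p_j/(p_j+\cdots+p_J)$.

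A subinterval of $[0,1]$ of length $\delta$ has $\mathrm{Beta}(1,\alpha)$ probability at least $\min(\alpha,1)\delta^{\max(\alpha,1)}$. So this event has probability at least $e^{-CJ\ell}$.

On this event the first $J$ weights have total error at most $J^2e^{-3N}\le e^{-N}$. For $|x|\le N$, the map $\theta\mapsto\psi_\theta(\cdot|x)\in L_1$ is $CN$-Lipschitz on $\mathcal K_1$. Thus $P(\mathcal K_1)\ge1/2$, and the $L_1$ error is at most $CNe^{-N}$ for $|x|\le N$.

(ii) Condition $P_0$ on
$$
A=\{\theta\in\mathcal K_0:G_0(B(\theta,e^{-N}))\ge e^{-\ell(N)}\}.
$$
This changes $f_0$ by at most $2e^{-N}$ in $d$. Choose $Y=C\sqrt N$ so that each kernel with $\theta\in\mathcal K_0$ has mass at most $e^{-N}$ outside $[-Y,Y]$.

Cover $[-N,N]$ by $O(\log N)$ intervals with centers $x_j$ and half-lengths $r_j=c(1+|x_j|)$. If $c$ is small, every complex $x$ with $|x-x_j|\le2r_j$ satisfies
$$
|\operatorname{Im}\gamma(x-u)|\le\max\{1,|\operatorname{Re}\gamma(x-u)|\}\qquad(\theta\in\mathcal K_0).
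$$
The first term of the maximum serves for bounded $x_j$, and the second for large $|x_j|$. By Lemma A.1, $\psi_\theta(y|x)$ is holomorphic and bounded by $e^{CN}$ on the polydisc $|x-x_j|\le2r_j$, $|y|\le2Y$. Its Taylor polynomial of degree $C'N$ in each variable, with $C'$ large, has error at most $e^{-2N}$ on the polydisc of half the size.

Altogether there are $O(N^2\log N)$ Taylor coefficients, each continuous in $\theta$. By Richter's theorem, a probability measure with $O(N^2\log N)$ atoms in $A$ gives them the same integrals as $P_0(\cdot|A)$. Its transition density is within $Ce^{-N}$ of $f_0$ in $L_1$ for $|x|\le N$. Apply the construction in (i) to this measure. □

## 3.4 Strong Consistency under Tail Conditions

Lemma 3.2.2 controls the conditional moments on the observed states. Proposition 3.4.1 below extends this control to the whole line. By (3.1.1) we can fix $\eta>0$ and $\kappa\in(1,2)$ such that
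$$
2q+r+\eta+\kappa(p+r+\eta-\tfrac12)<1. \tag{3.4.1}
$$
In this section $S=\Theta_N$, $M=e^{N^r}$ and $K=2\lceil N^{2q+\eta}\rceil$. In particular $K\log M=o(N)$.

*Proof of Theorem 3.1.1.* Put $\Lambda(N)=N^2(\log N)\ell(N)$. Let $N=N_n$ be the least integer $N\ge3$ with $ne^{-N/4}\le\Lambda(N)$. Then $N\to\infty$ and $\log n\le2\Lambda(N)$. For large $n$, minimality gives
$$
1\le\Lambda(N-1)<ne^{-(N-1)/4},
$$
and hence $N\le4\log n+1$.

Apply Lemmas 3.3.1 and 3.3.2(ii) at $N$ and at $N-1$. With probability at least $1-2n^{-2}$ we obtain both
$$
I_n\ge e^{-C\Lambda(N)}\qquad\text{and}\qquad I_n\ge\exp\{-C(ne^{-N/4}+\log n)\}. \tag{3.4.2}
$$
Since the prior mean of $P$ is $G_0$, condition (3.1.2) gives
$$
\Pi\{P(\Theta_N^c)>e^{-N/10}\}\le\exp\{N/10-\Lambda(N)\log N\}.
$$
By Lemma 3.2.1 with the sure event and the first bound in (3.4.2), this set has expected posterior probability $O(n^{-2})$. By Lemma 3.2.2 and the second bound, so does $A_n$. Both posterior probabilities therefore tend to zero almost surely. Outside these two sets, $d(f_P,f_0)\to0$ uniformly by the next proposition. □

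**Proposition 3.4.1.** *Let $P_0$ be compactly supported with $P_0(\gamma=0)=0$. As $N\to\infty$, we have $d(f_P,f_0)\to0$ uniformly over all $P$ satisfying*
$$
P(\Theta_N^c)\le e^{-N/10},\qquad\max_{0\le k\le K}\ \sup_{|x|\le c_0\sqrt N}|\Delta_k(P,x)|\le e^{-N/100}.
$$

*Proof.* Put $L=c_0\sqrt N$ and $T=N^{p+r+\eta}$. We treat $x\ge0$; negative $x$ is symmetric. Let $\tilde f=\int_{\Theta_N}\psi_\theta\,dP$, which is within $e^{-N/10}$ of $f_P$.

*Step 1: moments on $[0,T]$.* For large $N$ we have $|u|\le L/2$ on $\Theta_N\cup\operatorname{supp}P_0$. If $|\arg(z-L/2)|<\pi/(2\kappa)$, then also $|\arg(z-u)|<\pi/(2\kappa)$. Lemma A.1 bounds $g(\gamma(z-u))$ on this sector, uniformly in real $\gamma$. Thus $\Delta_k(P,z)$ is holomorphic there, with
$$
|\Delta_k(P,z)|\le(CMK)^K\le\exp(CKN^r).
$$
Map the sector onto the right half-plane by $\zeta=(2z/L-1)^\kappa$ and apply Lemma A.2. For $L\le x\le T$,
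$$
\log|\Delta_k(P,x)|\le CN^{2q+r+\eta}-cN^{1-\kappa(p+r+\eta-1/2)}.
$$
By (3.4.1) and the hypothesis, it follows that $|\Delta_k(P,x)|\le e^{-K}$ for $k\le K$ and $0\le x\le T$, once $N$ is large.

*Step 2: densities on $[0,T]$.* The integer $K$ is even, and the $K$th moment of $f_0(\cdot|x)$ is at most $(CK)^{K/2}$. Taylor's formula bounds the difference of the Fourier transforms of $\tilde f(\cdot|x)$ and $f_0(\cdot|x)$ at $\xi$ by
$$
e^{|\xi|-K}+2|\xi|^K(CK)^{K/2}/K!\,.
$$
This is at most $3e^{-K/2}$ for $|\xi|\le c\sqrt K$, if $c$ is small. For every $\xi$, both transforms are bounded by $\exp(-N^{-2q}\xi^2/2)$. Plancherel's theorem gives
$$
\int(\tilde f-f_0)^2(y|x)\,dy\le C\sqrt Ke^{-K}+CN^qe^{-cN^\eta}\to0.
$$
Since $\tilde f$ has mass at most one, $\|\tilde f-f_0\|\le2\int(f_0-\tilde f)_+\,dy$. Use Cauchy-Schwarz on a large fixed interval and (3.2.1) outside it. This proves convergence in $L_1$, uniformly for $0\le x\le T$.

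*Step 3: states beyond $T$.* For $\theta\in\Theta_N$ and $x\ge T$,
$$
\|\psi_\theta(\cdot|x)-\psi_\theta(\cdot|T)\|\le\frac{|m_\theta(x)-m_\theta(T)|}{\sigma}\le N^q\exp(N^r-N^{r+\eta}/2)\to0.
$$
Similarly,
$$
\sup_{x\ge T}\|f_0(\cdot|x)-f_0(\cdot|T)\|\le C\int e^{-|\gamma|T/2}\,dP_0\to0,
$$
because $P_0(\gamma=0)=0$. Comparison with the state $T$ finishes the proof. □

*Proof of Corollary 3.1.1.* (a) Here $\ell(N)\le6N$ for large $N$. The assumptions allow $p>\max(3/a_1,1/2)$ and $q>3/a_3$ with $p+2q<3/2$. Take $r$ small. Then $G_0(\Theta_N^c)\le\exp(-N^{3+\delta})$ for some $\delta>0$ and large $N$, which implies (3.1.2).

(b) For $P_0\in\mathcal P$ we have $P_0\{|\gamma|<1/(2N)\}\le Ce^{-2N}$, so $\ell(N)\le CN^8$. Take $p=1.3$, $q=0.05$ and $r=0.01$. Then $G_0(\Theta_N^c)\le\exp(-N^{10.3})$ for large $N$, which again implies (3.1.2). □

## 3.5 Strong Consistency at Finite Mixtures

Even a single kernel has many mixture representations, because a normal law is a location mixture of narrower normal laws. We use the prior to exclude representations with many well-separated components. The counterexample needs a version in which the truth varies with $n$.

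**Proposition 3.5.1.** *Assume (M1). Let $P_n^*=\sum_{j=1}^kp_j\delta_{\theta_{jn}}$, with $k$ and the weights fixed. Suppose that:*

1. *$\theta_{jn}\to\theta_j\in\Theta$, and the kernels $\psi_{\theta_j}$ are distinct;*
2. *$G_0(B(\theta_{jn},n^{-4}))\ge n^{-C}$ for large $n$;*
3. *for each $j$, either $|\beta_{jn}\gamma_{jn}|\ge n^{-o(1)}$, or $\theta_{jn}$ is constant for all $n$ and (M2) holds.*

*Then, for some $c>0$,*
$$
\mathrm E_{P_n^*}\Pi_n\{d(f_P,f_{P_n^*})>n^{-c}\}=O(n^{-2}).
$$

Theorem 3.1.2 follows by merging atoms with equal kernels, taking $P_n^*=P_0$, and summing over $n$. The proof of the proposition uses two lemmas given after it.

*Proof.* Call a sequence of sets *negligible* if its expected posterior probability under $P_n^*$ is $O(n^{-2})$. Use Sections 3.2 and 3.3 with truth $P_n^*$ and $N=4\log n$. Lemmas 3.3.1 and 3.3.2(i) give a constant $C_0$ such that $I_n\ge n^{-C_0}$ with probability at least $1-n^{-2}$. So sets of prior probability $O(n^{-C_0-2})$ are negligible.

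*Step 1: truncation.* By (M1) there is $M=n^{o(1)}$, with $M\ge4\log n$, such that
$$
G_0\{\max(|v|,|\beta|,|\gamma|)>M\}\le n^{-C_0-3}.
$$
If (M2) holds, include $1/|\gamma|$ and $e^{|\gamma u|}$ in this maximum. By Markov's inequality, the set of $P$ giving this tail mass more than $n^{-1/2}$ is negligible.

The set $\{P:P(\sigma>M)>n^{-1/2}\}$ is also negligible. To see this, use Lemma 3.2.1 with $E=\{\max_{1\le i\le n}|X_i|\le M/2\}$. Its complement has probability $O(n^{-2})$ under $P_n^*$, whereas $\Pr_P(E)\le(1-n^{-1/2}/2)^n$ for such $P$.

Let $S$ be the set where both the above maximum and $\sigma$ are at most $M$, and put $\varepsilon=n^{-1/25}$. By Lemma 3.2.2, for any fixed $R$ the complement of
$$
\mathcal G=\{P:\ P(S^c)\le n^{-2/5},\ \ |\Delta_i(P,x)|\le\varepsilon\text{ for }0\le i\le R,\ |x|\le1\}
$$
is negligible.

*Step 2: the joint law of mean and variance.* Fix a deterministic sequence $x=x_n\in[-1,1]$, and write $z_\theta=z_\theta(x)$. We claim that for some $c_1\in(0,1/25)$, outside a negligible set,
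$$
\Big|\int_SQ(z_\theta)\,dP-\int Q(z_\theta)\,dP_n^*\Big|\le n^{-c_1} \tag{3.5.1}
$$
for all monomials $Q$ in two variables of degree at most $2k$.

Choose $J>k$ with $(J-1)/50\ge C_0+2$. Take $R$ and $A$ from Lemma 3.5.1, for $J+k$ points and degree $2J$. Put $V(\theta)=(\mu_i(z_\theta))_{i=0}^R$ and $\delta=n^{-c'}$, where $c'>0$ will be small.

Call $(\xi_1,\ldots,\xi_J)\in S^J$ *separated* if the points $z_{\xi_i}$ are pairwise at least $\delta$ apart. Apply Lemma 3.5.1 to the monomials of $\prod_{l\ne i}|z-z_{\xi_l}|^2$, a polynomial whose coefficients are at most $n^{o(1)}$ in modulus. For separated tuples this gives
$$
\Big|\sum_ia_iV(\xi_i)\Big|_\infty\ge\delta^{2JA}n^{-o(1)}|a|_\infty\qquad(a\in\mathbb R^J). \tag{3.5.2}
$$

Draw $P$ from $\Pi$, and then draw $\xi_1,\ldots,\xi_J$ independently from $P$. By conjugacy, given the $\xi_i$, the measure $P$ has the law of
$$
w_0P'+\sum_{i=1}^Jw_i\delta_{\xi_i}.
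$$
Here $P'\sim\Pi$ is independent of $(w_0,\ldots,w_J)\sim\mathrm{Dirichlet}(\alpha,1,\ldots,1)$.

Fix a separated tuple, $P'$ and $w_0$. By (3.5.2), the weights for which $P\in\mathcal G$ form a set of diameter at most $\varepsilon\delta^{-2JA}n^{o(1)}$. The density of $(w_0,\ldots,w_{J-1})$ is $Cw_0^{\alpha-1}$ on the simplex. Integrating, and then using Markov's inequality, we get
$$
\Pi\{P\in\mathcal G:\ P^{\otimes J}(\text{separated})\ge\delta^J\}\le\delta^{-J}\big(\varepsilon\delta^{-2JA}n^{o(1)}\big)^{J-1}\le\varepsilon^{(J-1)/2},
$$
provided $c'$ is small. This set is negligible by the choice of $J$.

For every other $P\in\mathcal G$, at most $J-1$ discs of radius $\delta$, centered at points $z_\xi$ with $\xi\in S$, cover all but $\delta$ of the mass of the image of $P|_S$. Otherwise successive sampling would produce a separated tuple with probability at least $\delta^J$.

Move the covered mass to the centers and discard the rest. This changes the integral of any fixed polynomial by at most $\delta n^{o(1)}$. Apply Lemma 3.5.1 to the difference between this finite measure and the image of $P_n^*$. The left side of (3.5.1) is then at most $(\varepsilon+\delta)^{1/A}n^{o(1)}$, which proves the claim.

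*Step 3: the curves.* By van der Waerden's theorem, choose $W$ so that every $k$-coloring of $\{0,\ldots,W\}$ has a monochromatic four-term progression. At each $x_i=i/M$, $0\le i\le W$, apply (3.5.1) to the monomials of
$$
\prod_{j=1}^k|z-z_{\theta_{jn}}(x_i)|^2.
$$
This polynomial has bounded coefficients and integrates to zero under $P_n^*$. Put $c_2=c_1/(2k+2)$. By Markov's inequality, all $\theta$ outside a set of $P$-mass $O(n^{-c_2})$ belong to $S$ and satisfy
$$
\min_j|z_\theta(x_i)-z_{\theta_{jn}}(x_i)|\le n^{-c_2}\qquad(0\le i\le W).
$$
For each such $\theta$, a single index $j$ serves at four points $a+ih$, $0\le i\le3$, with $0\le a\le W/M$ and $1/M\le h\le W/M$. We claim that
$$
\sup_{x\in\mathbb R}|z_\theta(x)-z_{\theta_{jn}}(x)|\le n^{-c_2/2}. \tag{3.5.3}
$$
If $\theta_{jn}$ is not constant, this follows from Lemma 3.5.2. If it is constant, (M2) holds. The definition of $S$ then gives
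$$
|g(\gamma(a+h-u))-g(\gamma(a-u))|\ge cM^{-3},
$$
since $|\gamma|h\ge M^{-2}$ and both arguments have modulus at most $\log M+2W$. Thus $|\beta|\le CM^3n^{-c_2}$, and (3.5.3) follows again.

*Step 4: the weights.* Let $S_j$ be the set of $\theta\in S$ satisfying (3.5.3). By analyticity there is $x^*\in[-1,1]$ at which the points $z_{\theta_j}(x^*)$ are distinct. Hence the $S_j$ are disjoint for large $n$.

Apply (3.5.1) at $x^*$ to $\prod_{l\ne j}|z-z_{\theta_{ln}}(x^*)|^2$. This polynomial is at most $n^{o(1)}$ on the image of $S$, and it is bounded away from zero at $z_{\theta_{jn}}(x^*)$. We obtain $|P(S_j)-p_j|=O(n^{-c_2/2})$. Together with (3.5.3), this gives $d(f_P,f_{P_n^*})=O(n^{-c_2/2})$ outside a negligible set. □

**Lemma 3.5.1.** *Given integers $J$ and $D$, there are positive integers $R,A$ and a constant $C$ with the following property. If $a_i\in[-1,1]$, $z_i\in\mathbb R^2$, $|z_i|\le B$ and $B\ge1$, then every monomial $Q$ of degree at most $D$ satisfies*
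$$
\Big|\sum_{i=1}^Ja_iQ(z_i)\Big|^A\le CB^C\max_{0\le l\le R}\Big|\sum_{i=1}^Ja_i\mu_l(z_i)\Big|.
$$

*Proof.* Regard $F_l=\sum_ia_i\mu_l(z_i)$ as polynomials in the complex variables $a_i$ and $z_i=(m_i,s_i)$. By Hilbert's basis theorem, finitely many of them, $F_0,\ldots,F_R$, generate the same ideal as all of them. At a common zero,
$$
\sum_ia_i\exp(m_it+s_it^2/2)=0\qquad(t\in\mathbb C).
$$
Exponentials with distinct $(m_i,s_i)$ are linearly independent, because along a generic ray one term of a nontrivial combination dominates. Hence $\sum_ia_i\delta_{z_i}=0$ at every common zero, and so $\sum_ia_iQ(z_i)=0$ there.

By the Nullstellensatz, $(\sum_ia_iQ(z_i))^A=\sum_{l\le R}H_lF_l$ for some polynomials $H_l$. One exponent $A$ serves for the finitely many $Q$. Bounding the $H_l$ proves the lemma. □

**Lemma 3.5.2.** *Let $\theta^*=\theta_n^*$ stay in a box, with $|\beta^*\gamma^*|\ge n^{-o(1)}$. Let $0\le a\le1$ and $n^{-o(1)}\le h\le1$. If $\theta\in\Theta$ satisfies $|m_\theta-m_{\theta^*}|\le n^{-c}$ at the points $a+ih$, $0\le i\le3$, then*
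$$
\sup_x|m_\theta(x)-m_{\theta^*}(x)|\le n^{-c+o(1)},
$$
*uniformly over such $\theta$.*

*Proof.* Using $g(-t)=1-g(t)$, assume $\gamma,\gamma^*\ge0$. Put $y_i=m_\theta(a+ih)$, $\rho=e^{\gamma h}$ and $\omega=e^{\gamma(a-u)}$. Then
$$
y_{i+1}-y_i=\frac{\beta\omega\rho^i(\rho-1)}{(1+\omega\rho^i)(1+\omega\rho^{i+1})}.
$$
At $\theta^*$ these differences have modulus at least $n^{-o(1)}$. So for large $n$ they are nonzero at $\theta$, and $\rho>1$. With $\chi=(y_1-y_0)/(y_2-y_1)$, direct calculation gives
$$
\rho+1+\rho^{-1}=\frac{(y_3-y_0)(y_2-y_1)}{(y_1-y_0)(y_3-y_2)},\qquad\omega=\frac{\rho\chi-1}{\rho(\rho-\chi)},
$$
$$
\beta=\frac{(y_1-y_0)(1+\omega)(1+\omega\rho)}{\omega(\rho-1)},\qquad v=y_0-\frac{\beta\omega}{1+\omega}.
$$
At $\theta^*$ every denominator has modulus at least $n^{-o(1)}$; note that $\rho(\rho-\chi)=(\rho^2-1)/(1+\omega)$. Also,
$$
|\rho+1/\rho-\rho^*-1/\rho^*|\ge|\rho-\rho^*|(1-1/\rho^*).
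$$
Successively, then, $\rho,\omega,\beta,v$ are within $n^{-c+o(1)}$ of their starred values. The same bound follows for $|\gamma/\gamma^*-1|$ and $|\log\omega-\log\omega^*|$. Finally, $m_\theta(x)=v+\beta g(\log\omega+\gamma(x-a))$, and both $g'(t)$ and $tg'(t)$ are bounded. This gives the assertion. □

## 3.6 Inconsistency under the Sup-$L_1$ Metric

Proposition 3.5.1 shows that the posterior recovers a slowly varying component when one is present. We now show that a slightly perturbed constant component can generate almost the same data.

Let $\mathcal K$ be as in Theorem 3.1.3. Fix an interior point $\theta^\circ=(v^\circ,0,\gamma^\circ,u^\circ,\sigma^\circ)$. Choose $b\in(0,1]$ so small that
$$
\theta(t)=(v^\circ-b/2,\ b,\ t,\ u^\circ,\ \sigma^\circ)
$$
is interior to $\mathcal K$ for $0<t<\bar\gamma$. Letting $x\to\infty$ shows that, for every $t>0$,
$$
d(\psi_{\theta(t)},\psi_{\theta^\circ})\ge\|\phi_{\sigma^\circ}(\cdot-b/2)-\phi_{\sigma^\circ}\|=:8\varepsilon_0. \tag{3.6.1}
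$$

**Lemma 3.6.1.** *Let $D$ be a sufficiently large integer, and let $D^{-3}\le\lambda\le D^{-3/4}$. Let $t>0$ satisfy*
$$
\eta:=tD^{17}\exp(6D^{5/4}\lambda^{1/2})<1.
$$
*Let $\nu$ be a measure of mass at most one on $\{|x-u^\circ|\le\sqrt D\}$. Then there is a finitely supported probability measure $Q$ on $\mathcal K_\lambda=\{\theta\in\mathcal K:\beta\ne0,\ \gamma\ge\lambda\}$ such that*
$$
\int\big\|\psi_{\theta(t)}(\cdot|x)-(1-\eta)\psi_{\theta^\circ}(\cdot|x)-\eta f_Q(\cdot|x)\big\|\,d\nu(x)\le2e^{-D}.
$$

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 3.1.3.* Telescoping the product of transition densities shows that the laws of $(X_0,\ldots,X_n)$ under two mixing measures $P,P'$ are at distance at most
$$
\sum_{i=0}^{n-1}\mathrm E_P\|f_P(\cdot|X_i)-f_{P'}(\cdot|X_i)\|. \tag{3.6.2}
$$

*One perturbation.* Let $P'=w\delta_{\theta^\circ}+Q'$ be a probability measure. Here $w\ge1/2$, and $Q'$ is zero or is carried by finitely many non-constant points of $\mathcal K$. Put $D=\lceil C_2\log n\rceil$ with $C_2$ large, and take
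$$
(\lambda,t)=(D^{-3},D^{-18})\quad\text{in case (a)},\qquad(\lambda,t)=(D^{-5/6},e^{-D^{7/8}})\quad\text{in case (b)}.
$$
In both cases $t=n^{-o(1)}$ and $\eta\to0$. In case (b) we even have $\eta e^{1/\lambda}\to0$.

The hypothesis on $G_0$ gives $G_0(B(\theta(t),n^{-4}))\ge n^{-C}$, and the same holds at the atoms of $Q'$. The limit of $\theta(t)$ is constant, so its kernel differs from those of $Q'$. Proposition 3.5.1 therefore applies to
$$
P_n^*=w\delta_{\theta(t)}+Q'.
$$
By (3.6.1), $d(f_{P_n^*},f_{P'})\ge4\varepsilon_0$. Consequently
$$
\mathrm E_{P_n^*}\Pi_n\{d(f_P,f_{P'})\le3\varepsilon_0\}\to0. \tag{3.6.3}
$$

Let $\nu$ be the average of the laws of $X_0,\ldots,X_{n-1}$ under $P_n^*$, restricted to $\{|x-u^\circ|\le\sqrt D\}$. Take $Q$ from Lemma 3.6.1 and put
$$
P_n''=w(1-\eta)\delta_{\theta^\circ}+w\eta Q+Q'.
$$
By (3.6.2), the laws of the data under $P_n^*$ and $P_n''$ differ by at most
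$$
2ne^{-D}+2\sum_{i=0}^{n-1}\Pr\nolimits_{P_n^*}(|X_i-u^\circ|>\sqrt D).
$$
This tends to zero when $C_2$ is large, by (3.2.1) and because the law of $X_0$ is fixed. So (3.6.3) also holds with the expectation taken under $P_n''$. Note that $\|P_n''-P'\|\le2\eta$.

*Iteration.* Start with $P^{(1)}=\delta_{\theta^\circ}$ and $n_0=1$. Apply the perturbation to $P'=P^{(j)}$, and set $P^{(j+1)}=P''_{n_j}$. Choose $n_j>n_{j-1}$ so large that the corresponding $\eta_j$ and $P^{(j+1)}$ satisfy
$$
\eta_j\le\frac{\varepsilon_02^{-j-1}}{n_{j-1}},\qquad\mathrm E_{P^{(j+1)}}\Pi_{n_j}\{d(f_P,f_{P^{(j)}})\le3\varepsilon_0\}\le2^{-j}.
$$
In case (b), require also $\eta_je^{1/\lambda_j}\le2^{-j}$. Since $\varepsilon_0\le1/4$, the weight at $\theta^\circ$ stays above $1/2$, so the construction continues.

The measures $P^{(j)}$ converge in total variation to a discrete $P_0$ carried by $\mathcal K\cap\{\gamma>0\}$. In case (b), $P_0\in\mathcal P$. Moreover,
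$$
d(f_0,f_{P^{(j)}})\le\varepsilon_0,\qquad d(f_0,f_{P^{(j+1)}})\le2^{-j}/n_j.
$$
Using (3.6.2) once more, we obtain
$$
\mathrm E_{P_0}\Pi_{n_j}\{d(f_P,f_0)\le\varepsilon_0\}\le2^{1-j}.
$$
These bounds are summable, which proves almost sure inconsistency.

The Kullback-Leibler property follows from Lemmas 3.3.1 and 3.3.2(ii). Finally, $\theta\mapsto\psi_\theta$ is $d$-continuous on $\{\gamma\ne0\}$, since $g'(t)$ and $tg'(t)$ are bounded. Approximating $P_0$ by some $P^{(j)}$ and using stick-breaking shows that every sup-$L_1$ neighborhood of $f_0$ has positive prior probability. □

*Proof of Lemma 3.6.1.* Translate $x$ and $y$ so that $u^\circ=v^\circ=0$. Fix a measurable $h(x,y)$ with $|h|\le1$. For a curve $m$ and a variance $s$, put
$$
\langle m,s\rangle=\iint\phi_{\sqrt s}(y-m(x))h(x,y)\,dy\,d\nu(x),\qquad
H(\theta)=\langle m_\theta,\sigma^2\rangle-\inf_{\theta'\in\mathcal K_\lambda}\langle m_{\theta'},\sigma'^2\rangle.
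$$
Then $|H|\le2$ on $\Theta$. By continuity, $H\ge0$ on $\mathcal K\cap\{\gamma\ge\lambda\}$. Write $\Xi=H(\theta^\circ)+e^{-D}$. We shall prove the Harnack-type inequality
$$
|H(\theta(t))-H(\theta^\circ)|\le\eta\,\Xi. \tag{3.6.4}
$$

This suffices. Indeed, put $f^*=\psi_{\theta^\circ}+(\psi_{\theta(t)}-\psi_{\theta^\circ})/\eta$. By (3.6.4),
$$
\inf_{\theta\in\mathcal K_\lambda}\iint(\psi_\theta-f^*)h\,dy\,d\nu=-H(\theta^\circ)-\frac{H(\theta(t))-H(\theta^\circ)}\eta\le e^{-D}.
$$
This holds for every $h$. By the Hahn-Banach theorem, the distance in $L_1(\nu\otimes dy)$ from $f^*$ to the convex hull of $\{\psi_\theta:\theta\in\mathcal K_\lambda\}$ is at most $e^{-D}$. Choose $f_Q$ in that hull within $2e^{-D}$ of $f^*$, and multiply by $\eta$.

It remains to prove (3.6.4). The normal density is a holomorphic $L_1$-valued function of its complex mean and variance. It and each of its derivatives are bounded when the mean is bounded and the variance is near $(\sigma^\circ)^2$. Together with Lemma A.1, this supplies the complex bounds for every use of Lemma A.3 below. All constants are free of $h,\nu,D,\lambda,t$.

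*Step 1: constant curves.* Fix $\tau\in[D^{-3},D^{-1}]$ and put $\sigma^2=(\sigma^\circ)^2-\tau^2$. Let $H_0(v)$ be the value of $H$ at $\beta=0$ with this $\sigma$. It does not depend on $\gamma$ or $u$.

Convolution of normal densities gives $\int H_0(v)\phi_\tau(v)dv=H(\theta^\circ)$. We have $H_0\ge0$ on a fixed neighborhood of zero, and the $\phi_\tau$-mass outside that neighborhood is at most $2e^{-cD^2}$. Therefore
$$
\int_{-\tau}^\tau H_0(v)\,dv\le C\tau\,\Xi.
$$
Put $A=\max_{|v|\le\tau}H_0(v)$. Lemma A.3(i) gives $|H_0'|\le D^2(A+e^{-D})/\tau$ on this interval. If $A\ge e^{-D}$, then $H_0\ge A/2$ on a subinterval of length $\tau/(4D^2)$. Thus in all cases
$$
A\le CD^2\Xi,\qquad\max_{|v|\le\tau}|H_0'(v)|\le CD^7\Xi. \tag{3.6.5}
$$

*Step 2: small amplitudes.* Put $\lambda_1=1/(4\sqrt D)$ and fix $\gamma\in[\lambda,\lambda_1]$. Choose a constant $\rho\in(0,1/4]$ such that $[-\rho,\rho]$ lies in the $u$-side of $\mathcal K$. Consider $H$ as a function of $(v,\beta,u)$ on
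$$
\mathcal R=\{|v|\le\tau,\ |\beta|\le D^{-11},\ |u|\le\rho\},
$$
where it is nonnegative. Let $W=\partial_\beta H$ and $\bar W=\max_{\mathcal R}|W|$.

The function $G=g(\gamma(x-u))$ satisfies $G^2=G+\gamma^{-1}\partial_uG$. Differentiate under the integral and use $\partial_uH=0$ at $\beta=0$. For $\beta\ne0$ this gives
$$
\partial_\beta W=\partial_vW+\frac{\partial_v\partial_uH}{\gamma\beta}=\partial_vW+\frac1{\gamma\beta}\int_0^\beta\partial_v\partial_uW(v,\beta',u)\,d\beta'.
$$
Lemma A.3(i), applied in $u$ and in $v$, gives on $\mathcal R$
$$
|\partial_vW|\le CD^5(\bar W+e^{-D}),\qquad|\partial_v\partial_uW|\le CD^7(\bar W+e^{-D}).
$$
Since $\gamma\ge D^{-3}$, we have $|\partial_\beta W|\le CD^{10}(\bar W+e^{-D})$. For large $D$, the oscillation of $W$ in $\beta$ on $\mathcal R$ is therefore at most $(\bar W+e^{-D})/2$.

Suppose that $\bar W>e^{-D}$, and take the coordinates $(v,u)$ of a point where $\bar W$ is attained. Along the whole $\beta$-interval, $W$ has constant sign and modulus at least $(\bar W-e^{-D})/2$. At one of the two endpoints,
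$$
0\le H\le H_0(v)-D^{-11}(\bar W-e^{-D})/2.
$$
With (3.6.5), this proves in all cases that
$$
\bar W\le CD^{13}\Xi. \tag{3.6.6}
$$

*Step 3: passage to the small slope.* Define
$$
m^\gamma(x)=bt\,\frac{g(\gamma x)-1/2}{\gamma},\qquad F(\gamma,\tau)=\langle m^\gamma,(\sigma^\circ)^2-\tau^2\rangle-\langle0,(\sigma^\circ)^2-\tau^2\rangle.
$$
The singularity at $\gamma=0$ is removable. For complex $|\gamma|\le4\lambda_1$ and $|x|\le\sqrt D$ we have $|\gamma x|\le1$, and hence $|m^\gamma(x)|\le Ct\sqrt D$. So $F$ is holomorphic and bounded by $Ct\sqrt D$ on $|\gamma|\le4\lambda_1$, $|\tau|\le4/D$.

For real $\gamma\in[\lambda,\lambda_1]$, the curve $m^\gamma$ has parameters $\beta=bt/\gamma$, $v=-\beta/2$ and $u=0$. Since $t\le D^{-17}$, these lie in $\mathcal R$ for every $\tau\in[D^{-3},D^{-1}]$. For such $\gamma$ and $\tau$, (3.6.5) and (3.6.6) give
$$
|F(\gamma,\tau)|\le CtD^{16}\Xi.
$$
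Use Lemma A.3(ii) to pass first to $\gamma=t$ and then to $\tau=0$. The two factors are $\exp(6D^{5/4}\lambda^{1/2})$ and $e^3$. The remainders $Ct\sqrt D\,3^{-D}$ are absorbed because $\Xi\ge e^{-D}$. Hence $|F(t,0)|\le C\eta\,\Xi/D$.

Since $F(t,0)=H(\theta(t))-H(\theta^\circ)$, this proves (3.6.4) for large $D$. □

# Appendix. Some Useful Results

Besides standard theorems of algebra and analysis, we use the following published results.

- **Azuma (1967).** Martingale differences bounded in modulus by $B$ satisfy $\Pr(|\sum_{i\le n}Y_i|\ge a)\le2\exp\{-a^2/(2nB^2)\}$.
- **Richter (1957).** Given a probability measure on a measurable space and $J$ integrable real functions, some probability measure with at most $J+1$ atoms in that space gives them the same integrals.
- **Ferguson (1973).** If $P\sim D_{\alpha G_0}$ and $\xi_1,\ldots,\xi_J$ are sampled from $P$, then the conditional law of $P$ is Dirichlet with base measure $\alpha G_0+\sum_i\delta_{\xi_i}$.
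- **Sethuraman (1994).** The law $D_{\alpha G_0}$ is that of $\sum_jV_j\prod_{i<j}(1-V_i)\delta_{\xi_j}$, where $V_j\sim\mathrm{Beta}(1,\alpha)$ and $\xi_j\sim G_0$ are all independent.
- **Van der Waerden (1927).** For each $k$, every $k$-coloring of a sufficiently long interval of integers contains a monochromatic four-term arithmetic progression.
- **Markov and Chebyshev inequalities** (Borwein and Erdélyi, 1995, Section 5.1). Let $Q$ be a real polynomial of degree at most $D$ with $|Q|\le1$ on $[-1,1]$. Then $|Q'|\le D^2$ on $[-1,1]$, and $|Q(x)|\le\cosh(D\operatorname{arccosh}|x|)$ for real $|x|\ge1$.

**Lemma A.1.** *If $a\ge1$ and $|\operatorname{Im}z|\le\max(1,a|\operatorname{Re}z|)$, then $|g(z)|\le2a$.*

*Proof.* If $|\operatorname{Re}z|\le1/a$, then $|\operatorname{Im}z|\le1$, so $\operatorname{Re}e^{-z}>0$ and $|1+e^{-z}|\ge1$. Otherwise $|1+e^{-z}|\ge1-e^{-1/a}\ge1/(2a)$. □

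**Lemma A.2.** *Let $F$ be holomorphic on the right half-plane, with $|F|\le B$ and $B\ge1$. If $|F|\le\varepsilon<1$ on $(0,1]$, then $|F(\zeta)|\le B\varepsilon^{2/(\pi\zeta)}$ for real $\zeta\ge1$.*

*Proof.* The function $F(\sqrt{w^2+1})$ is holomorphic and bounded by $B$ for $\operatorname{Re}w>0$. Its boundary values on $(-i,i)$ have modulus at most $\varepsilon$. For $\zeta>1$, the harmonic measure of this segment at $w=\sqrt{\zeta^2-1}$ is $(2/\pi)\arcsin(1/\zeta)\ge2/(\pi\zeta)$. Apply the maximum principle to the logarithm of the modulus. □

**Lemma A.3.** *Let $F$ be holomorphic and bounded by $B$ on $|z|\le4\rho$, and real on the real axis. Let $D\ge2$ be an integer. Then*

*(i)* $\displaystyle\max_{[-\rho,\rho]}|F'|\le\frac{D^2}\rho\Big(\max_{[-\rho,\rho]}|F|+B3^{-D}\Big)$;

*(ii)* $\displaystyle\max_{[0,\rho]}|F|\le e^{3D\sqrt{\rho_0/\rho}}\Big(\max_{[\rho_0,\rho]}|F|+B3^{-D}\Big)$ *for* $0<\rho_0\le\rho/2$.

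*Proof.* The Taylor polynomial of degree $D$ has remainder at most $B3^{-D}/2$ on $|z|\le4\rho/3$. By Cauchy's estimate, the derivative of the remainder is at most $3B3^{-D}/(2\rho)$ on $[-\rho,\rho]$. Markov's polynomial inequality gives (i). Chebyshev's inequality on $[\rho_0,\rho]$ gives (ii), since $\operatorname{arccosh}(1+4\rho_0/\rho)\le3\sqrt{\rho_0/\rho}$. □

# List of References

[1] Antoniano-Villalobos, I. and Walker, S. G. (2015). Bayesian consistency for Markov models. *Sankhyā A* **77**: 106–125.

[2] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[3] Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* **19**: 357–367.

[4] Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *51st IEEE Symposium on Foundations of Computer Science*, 103–112.

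[5] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

[6] Chae, M. and Walker, S. G. (2019). Bayesian consistency for a nonparametric stationary Markov model. *Bernoulli* **25**: 877–901.

[7] Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* **19**: 297–331.

[8] Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Annals of Statistics* **14**: 1–67.

[9] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* **1**: 209–230.

[10] Freedman, D. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Annals of Mathematical Statistics* **34**: 1386–1403.

[11] Ghosal, S. and Tang, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā* **68**: 227–239.

[12] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29**: 1233–1263.

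[13] Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* **35**: 192–223.

[14] Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* **3**: 147–162.

[15] Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B* **73**: 689–710.

[16] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**: 10–26.

[17] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* **4**: 639–650.

[18] Tang, Y. (2003). *Dirichlet Process Mixture Models for Markov Processes*. Ph.D. dissertation, North Carolina State University.

[19] Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137**: 1711–1726.

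[20] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* **60**: 901–915.

[21] van der Waerden, B. L. (1927). Beweis einer Baudetschen Vermutung. *Nieuw Archief voor Wiskunde* **15**: 212–216.

[22] Xing, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.
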